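# The Price of #DNN-Verification: How Many Verifier Calls Does It Take to Count Unsafe Inputs?

Claude

*Autonomous unpublished manuscript*

## Abstract

A verifier decides whether a neural network has an unsafe input. The #DNN-Verification problem asks how many such inputs there are, and existing methods attack it by calling a verifier on parts of the input space. We determine how many calls a relative-error count requires, for $d$ inputs at resolution $M$ and arbitrary linear preconditions. If the verifier ranges over the discretized inputs, the answer is $M^{d/(d+1)}$, up to factors polynomial in $d$ and $\log M$. If it ranges over real inputs, the answer is $M^{\lfloor (d+1)^2/4\rfloor/(d+1)}$, up to a further factor $2^{O(d)}$. This is about the fourth root of the size of the input space, where the best previous bound was the square root. For each fixed $d$ we also determine, up to logarithmic factors, the whole trade-off between calls and ReLU neurons added to the precondition. In particular, a real-valued verifier can count with polynomially many calls only if essentially one neuron is added per input bit. The lower bounds are unconditional and hold for networks of polynomial size.

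## 1 Introduction

Formal verification can show that a Deep Neural Network (DNN) never violates a safety property, or exhibit an input on which it does [Katz et al., 2017]. A counterexample says little about risk. Two unsafe controllers may fail on one input in a thousand and on one in a trillion, and the verifier gives the same verdict on both.

Marzari et al. [2023] therefore introduced *#DNN-Verification*, the problem of counting the unsafe inputs. They proposed to solve it with any existing verifier as a backend, leaving the network untouched and changing only the precondition. Their exact algorithm may need exponentially many calls. Their randomized algorithm, `CountingProVe`, returns a valid confidence interval, but nothing bounds its width. Plain sampling already gives a small additive error, so the backend is needed for a small *relative* error, which is what separates the two controllers above.

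This leaves the basic questions about the approach open. How many calls does a relative-error count take? Do preconditions richer than boxes help? Does it matter that the input space is discretized, which Marzari et al. assume without loss of generality?

Earlier work covers two extremes. With box queries, one can enumerate when the violations are few and sample when they are many. This takes about $\sqrt N$ calls on a space of $N$ points [Stockmeyer, 1985; Ron and Tsur, 2016], and the same principle drives the recent algorithms of Clinch et al. [2026]. Ron and Tsur proved it essentially optimal for intervals on a line, and proposed studying other natural families of queries.

At the other extreme, highly non-convex queries make counting cheap. Parity constraints need polylogarithmically many calls [Stockmeyer, 1985], and have been applied to binarized networks converted to CNF [Baluta et al., 2019]. Arbitrary product sets achieve the same in fixed dimension [Dell et al., 2022]. So do modular constraints [Chakraborty et al., 2016]. Trying every quotient turns a modular constraint on $d$ integers below $M$ into $dM$ linear equations, so this line of work also gives a bound linear in $M$ for verifiers over the integers.

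We answer the three questions and determine what lies between the extremes. Our contributions are the following.

- For a verifier over discretized inputs, the optimal number of calls with linear preconditions is $M^{d/(d+1)}$, up to polynomial factors. A box intersected with one slab suffices.
- For a verifier over real inputs, the optimal number is about $N^{1/4}$. Boxes achieve it, and general linear preconditions do not improve the exponent. For large fixed $M$, discretization thus makes the difference between polynomially and exponentially many calls.
- For both kinds of verifier, we find the optimal exponent when $g$ ReLU neurons may be added to the precondition.

To our knowledge, tight bounds for these query families were previously known only for $d=1$ and $g=0$.

## 2 Preliminaries

A network $\mathcal N$ is a composition of rational affine maps and the activation $\mathrm{ReLU}(u)=\max(0,u)$. It has $d$ inputs, each with a resolution of $b\ge1$ bits. We scale the input space to $[0,M]^d$ and write

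$$M=2^b,\qquad X=\{0,\dots,M-1\}^d,\qquad L=db,\qquad N=|X|=2^L .$$

The *cell* of $x\in X$ is $x+[0,1]^d$. Boxes and cubes are axis-parallel. A *slab* is the region between two parallel hyperplanes.

### 2.1 The DNN-Verification Problem

A postcondition $\mathcal Q$ describes the forbidden outputs, and an input $\xi$ is *unsafe* if $\mathcal Q(\mathcal N(\xi))$ holds.

**Definition 1** (*DNN-Verification*).

**Input:** a network $\mathcal N$, a precondition $\mathcal P\subseteq[0,M]^d$ and a postcondition $\mathcal Q$.

**Output:** `SAT` if $\mathcal P$ contains an unsafe input, and `UNSAT` otherwise.

A *real verifier* considers all points of $\mathcal P$. An *integer verifier* considers only $\mathcal P\cap X$. Both are assumed sound and complete.

**Definition 2** (*Auxiliary neurons*). A precondition has $g$ *auxiliary neurons* if it is the projection onto $\xi$ of the solution set of a system in $\xi$ and further real variables. The system consists of linear constraints and at most $g$ equations $u=\mathrm{ReLU}(v)$.

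The case $g=0$ gives the linear preconditions. We assume $0\le g\le L$ and put $G=2^g$. We use two simple facts.

- Fixing the phase of each neuron shows that a precondition is a union of at most $G$ convex sets.
- One neuron provides one binary variable, because $u=\mathrm{ReLU}(2u-1)$ holds exactly when $u\in\{0,1\}$.

## 3 #DNN-Verification with a Black-Box Verifier

We first define the counting task, then state the main theorems and prove their lower bounds.

### 3.1 Problem Formulation

For an integer verifier, let $\Gamma$ be the set of unsafe points of $X$. For a real verifier, let $\Gamma$ be the set of $x\in X$ whose cell contains an unsafe input. In both cases $K=|\Gamma|$ is the *count* and $K/N$ is the *violation rate*.

In the real case, $K$ is at least the volume of the unsafe set and at most the volume of its $\ell_\infty$-neighborhood of radius 1. Proposition 6 explains why a resolution must be fixed.

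**Definition 3** (*Black-box #DNN-Verification*).

**Input:** $d$, $M$, $g$, parameters $\varepsilon,\delta\in(0,1/2)$, and a verifier for a fixed hidden pair $(\mathcal N,\mathcal Q)$, which may be called on preconditions with $g$ auxiliary neurons.

**Output:** a number $\widehat K$ such that $|\widehat K-K|\le\varepsilon K$ with probability at least $1-\delta$.

Our algorithms use only the `SAT`/`UNSAT` answers. They write preconditions of $\mathrm{poly}(L)$ bits.

Our lower bounds hold under more generous rules:

- The algorithm only has to find $K$ within a factor 2, with probability $2/3$.
- A call may use $\mathcal Q$ or $\neg\mathcal Q$, or it may evaluate $\mathcal N$ at a point.
- A `SAT` answer comes with a witness chosen by the verifier.
- The preconditions come from any fixed family of at most $2^q$ sets, $q\ge1$, each a union of at most $G$ convex sets. An example is the family of all preconditions of Definition 2 written in fewer than $q$ bits.

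We count calls in the worst case.

### 3.2 The Number of Verifier Calls

For $a=1,\dots,d$, define

$$W_a=\Big(\frac{M^a}{G}\Big)^{\frac{d+1-a}{d+1}},\qquad W_{\rm int}=\max(1,W_1),\qquad W_{\rm real}=\max(1,W_1,\dots,W_d).$$

**Theorem 1** (Integer verifier).

(a) *Black-box #DNN-Verification can be solved with $O\big(W_{\rm int}\,dL^4\varepsilon^{-2}\log(L/\delta)\big)$ calls. For $g=0$, each precondition is a box intersected with at most one slab.*

(b) *Every algorithm needs $\Omega\big(W_{\rm int}/(q+d)\big)$ calls, even on networks of size $\mathrm{poly}(L,q)$.*

**Theorem 2** (Real verifier).

(a) *Black-box #DNN-Verification can be solved with $O\big(W_{\rm real}\min\{G,(2L)^d\}\,L^3\varepsilon^{-2}\log(L/\delta)\big)$ calls. For $g=0$, each precondition is a box.*

(b) *Every algorithm needs $W_{\rm real}/(q\,2^{O(d)})$ calls, even on networks of size $\mathrm{poly}(L,q)$ that are 1-Lipschitz in $\ell_\infty$. The same bound holds for estimating the volume of the unsafe set.*

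(c) *For an integer verifier restricted to boxes, the bounds on counting in (a) and (b) hold with $G=1$ and $q=2L$.*

For $g=0$ we have $W_{\rm int}=M^{d/(d+1)}$ and $W_{\rm real}=M^{\lfloor(d+1)^2/4\rfloor/(d+1)}\ge N^{1/4}$. Table 1 lists some values.

| Inputs $d$ | 1 | 2 | 3 | 5 (ACAS Xu) | 10 |
|---|---|---|---|---|---|
| Enumerate or sample | 1/2 | 1 | 3/2 | 5/2 | 5 |
| Real verifier, or boxes only | 1/2 | 2/3 | 1 | 3/2 | 30/11 |
| Integer verifier | 1/2 | 2/3 | 3/4 | 5/6 | 10/11 |

*Table 1: The exponent of $M$ in the number of calls for $g=0$. The last two rows are optimal.*

For $g=\theta L$, maximizing the quadratic $(a-\theta d)(d+1-a)$ gives

$$W_{\rm real}=N^{(1-\theta)^2/4+O(1/d)} .$$

This curve joins the fourth-root law at $\theta=0$ to the cheap counting of hashing methods at $\theta=1$.

**Corollary 3.** *Fix $d$ and let $b$ grow. Counting to constant accuracy with $\mathrm{poly}(b)$ calls of $\mathrm{poly}(b)$ bits is possible with an integer verifier if and only if $g\ge b-O(\log b)$. With a real verifier it is possible if and only if $g\ge db-O(\log b)$.*

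*Proof.* By the theorems, it is possible exactly when $W_{\rm int}$, respectively $W_{\rm real}$, is at most $\mathrm{poly}(b)$. The first claim follows from the definition of $W_1$. The second follows from $(N/G)^{1/(d+1)}=W_d\le W_{\rm real}\le N/G$. ∎

### 3.3 Hardness of Black-Box Counting

We hide a large unsafe cube among small unsafe decoys, as Ron and Tsur [2016] do on a line. The decoys make every large precondition return `SAT`. The main task is to show that a small precondition of any allowed shape is unlikely to meet the cube.

Throughout this section an input is unsafe when the network's output is nonnegative, and $\eta=1/(4d+4)$. The decoys are supplied by the next lemma, proved in the Appendix.

**Lemma 4.** *Fix the kind of verifier, a family of at most $2^q$ preconditions, and an integer $1\le r\le M/2$. Put $V=40(q+2)N/r^d$. There is a 1-Lipschitz network $\mathcal N_0\ge-\eta$ of size $\mathrm{poly}(L,q)$, with count at most $r^d/5$, such that every precondition of the family that returns `UNSAT`*

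- *contains fewer than $V$ points of $X$, in the integer case;*
- *is covered by fewer than $(d+1)3^dV$ cubes of side at most 1, in the real case.*

Let $n=M-r$. Draw $z$ uniformly from $\{0,\dots,n-1\}^d$ and let $A=z+[0,r]^d$. The *$j$-skeleton* of $A$ is the union of its $j$-dimensional faces. Part (ii) below adapts Vitushkin's argument for covering numbers; see Yomdin and Comte [2004].

**Lemma 5.** *Let $C$ be a bounded convex set and let $1\le a\le d$.*

(i) *The probability that $C$ meets $A$ but does not contain $z$ is at most $dr/n$.*

(ii) *The probability that $C$ meets $A$ but misses its $(a-1)$-skeleton is at most $3^d(r/n)^a$.*

(iii) *A fixed point, or a fixed cube of side at most 1, meets the $(a-1)$-skeleton with probability at most $9^dr^{a-1}/n^d$.*

*Proof.* (i) Put $C_0=C$ and $C_i=C_{i-1}-[0,r]e_i$, where $e_i$ is the $i$-th unit vector. These sets are convex, and the event is $z\in C_d\setminus C_0$. On a line parallel to $e_i$, the set $C_i\setminus C_{i-1}$ is empty or a half-open interval of length $r$. So it contains $z$ with probability at most $r/n$. Sum over $i$.

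(ii) Suppose the event occurs, and let $F$ be a face of least dimension that meets $C$, possibly $A$ itself. Then $\dim F\ge a$, and $C$ misses the relative boundary of $F$. By convexity, the *whole* section $C\cap\operatorname{aff}F$ lies in the relative interior of $F$.

Now fix one of the $3^d$ faces, of dimension at least $a$. Its affine hull depends only on the coordinates $z_i$ in which the face is constant. Condition on those coordinates. If the section is nonempty, fix a point $y$ in it. For $y$ to be in the relative interior of the face, we need $z_i<y_i<z_i+r$ in each of at least $a$ remaining coordinates. This has probability at most $(r/n)^a$. Sum over the faces.

(iii) Fix an $(a-1)$-dimensional face. If it meets the cube, then $z_i$ has at most $r+2\le3r$ possible values in each direction along the face, and at most 2 in each other direction. This has probability at most $3^dr^{a-1}/n^d$. Sum over at most $3^d$ faces. ∎

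**Proof of the lower bounds in Theorems 1 and 2.** Let $o$ be the center of $A$, and define

$$\mathcal N_A(\xi)=\max\big(\mathcal N_0(\xi),\ r/2-\|\xi-o\|_\infty\big).$$

This network is 1-Lipschitz and has size $\mathrm{poly}(L,q)$. Its unsafe set is that of $\mathcal N_0$ together with $A$. Its count is at least $r^d$, while that of $\mathcal N_0$ is at most $r^d/5$. In the real case the same bounds hold for the volumes. No output is therefore within a factor 2 for both networks.

Fix a verifier for $\mathcal N_0$, and let the verifier for $\mathcal N_A$ give the same response whenever that response is still correct. Run the algorithm on both networks with the same random bits. Each run succeeds with probability at least $2/3$, so the runs differ with probability at least $1/3$.

The calls made on $\mathcal N_0$ are independent of $A$. Hence, if the response to each fixed call changes with probability at most $p$, the algorithm needs at least $1/(3p)$ calls. A response can change in only two ways.

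1. A safe witness or an evaluated point lies within distance $\eta$ of $A$. This leaves at most $r+1\le2r$ values for each $z_i$, so it has probability at most $(2r/n)^a$ for every $a\le d$.
2. A precondition $\mathcal P$ with no unsafe input of $\mathcal N_0$ meets $A$.

It remains to choose $r$ and bound the second probability. One call is always necessary, as constant networks show, so we may disregard small values of $W_a$.

*Theorem 1(b).* Assume $W_1\ge4d$ and take $r=\lceil(M/G)^{1/(d+1)}\rceil$. Then $r^d\ge W_1$ and $Gr/M\le2/W_1$. In particular $r\le M/(2d)$, so $n\ge M/2$ and $n^d\ge N/2$.

If $\mathcal P$ meets $A$, then either $z\in\mathcal P$ or the event of Lemma 5(i) occurs for one of its $G$ convex pieces. By Lemma 4, this has probability at most

$$\frac{V}{n^d}+\frac{Gdr}{n}\le\frac{80(q+2)+4d}{W_1}.$$

Also $2r/n\le8/W_1$. Thus $p=O((q+d)/W_1)$.

*Theorem 2(b).* Choose $a$ maximizing $W_a$ and assume $W_a\ge4^d$. Put $\rho=(M^a/G)^{1/(d+1)}$ and $r=\lceil\rho\rceil\le2\rho$. Then

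$$\rho^{\,d+1-a}=W_a,\qquad G(\rho/M)^a=1/W_a .$$

The second identity gives $\rho\le M/4$, so $r\le M/2\le n$.

If $\mathcal P$ meets $A$, there are two possibilities. Either one of the covering cubes of Lemma 4 meets the $(a-1)$-skeleton, or one of the $G$ pieces meets $A$ and misses that skeleton. By Lemma 5, this has probability at most

$$(d+1)3^dV\cdot\frac{9^dr^{a-1}}{n^d}+G\,3^d\Big(\frac rn\Big)^a\le\frac{40(q+2)(d+1)54^d+12^d}{W_a}.$$

Also $(2r/n)^a\le8^d/W_a$. Thus $p\le q\,2^{O(d)}/W_a$.

*Theorem 2(c).* Ignore boxes with no point of $X$, and shrink every other box to the smallest one with the same points of $X$. There are at most $2^{2L}$ such boxes. If one of them meets a face of $A$, it does so at a point of $X$. The preceding calculation therefore applies with $G=1$, with the fewer than $V$ grid points of the box in place of the covering cubes. ∎

Without a resolution, a real verifier with linear preconditions is no better in the worst case than uniform sampling.

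**Proposition 6.** *Estimating the unsafe volume within a factor 2 needs at least $N/(3G)$ calls to a real verifier, on networks of size $\mathrm{poly}(L)$ whose unsafe set occupies a fraction $\Theta(1/N)$ of the domain.*

*Proof.* Let $\mathcal N_0(\xi)=\frac1{10dN}-\min_i\operatorname{dist}(\xi_i,\mathbb Z)$, which has size $\mathrm{poly}(L)$ by the Appendix. Its unsafe set consists of thin walls between the cells, with total volume in $[1/10,1/5]$. Define $\mathcal N_A$ as above, with $r=1$ and $A$ a uniformly random cell. The two networks differ only in the interior of $A$. A convex set that avoids the walls lies in the interior of a single cell. So the argument above applies with $p=G/N$. ∎

## 4 SliceCount for Approximate Count

Like `CountingProVe`, our algorithm counts exactly inside a random part of the input space and scales up. It differs in two respects. Its parts are slabs or slices, which cut through clusters of violations. It also corrects for the unequal probabilities with which violations are found.

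The parts are the *classes* $h^{-1}(c)$ of a random map $h$ from $X$ to a set of $m$ values. We require that one call can decide whether the intersection of a class with a box meets $\Gamma$.

We can then list the elements of $\Gamma$ in a class by depth-first bisection, testing both halves of each nonempty box. The bisection tree has depth $L$, so listing $\ell$ elements costs at most $1+2L\ell$ calls. No further call is needed to recognize the end of the list.

**Algorithm 1: One trial of `SliceCount`**

1. Draw $h$, and draw $c$ uniformly from its $m$ values.
2. List $\Gamma\cap h^{-1}(c)$. If it is empty, return $0$.
3. Choose $x$ uniformly from the list, and set $T\gets0$.
4. Set $T\gets T+1$ and draw an independent copy $h'$ of $h$.
5. Start listing $\Gamma\cap h'^{-1}(h'(x))$. On finding the $\ell$-th element, for $\ell\ge2$, abandon the listing with probability $1/\ell$.
6. If the listing was abandoned, go to line 4. Otherwise return $Z=mT$.

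Weighting by inverse selection probabilities goes back to Horvitz and Thompson [1952]. Estimating such an inverse by a waiting time is the device used by Karp et al. [1989].

### 4.1 A Provable Relative Error

For $x\in\Gamma$, let $F_h(x)$ be the number of elements of $\Gamma$ in the class of $x$, and put

$$\pi(x)=\mathbb E_h\big[1/F_h(x)\big].$$

**Lemma 7.** *A trial satisfies $\mathbb E Z=K$ and $\mathbb EZ^2\le2m\sum_{x\in\Gamma}1/\pi(x)$. It makes $O(L^2(1+K/m))$ calls in expectation.*

*Proof.* Line 3 selects $x$ with probability $\pi(x)/m$. A listing of $F$ elements in line 5 is completed with probability $\prod_{\ell=2}^F(1-1/\ell)=1/F$. Given $x$, the variable $T$ is therefore geometric with parameter $\pi(x)$. It has mean $1/\pi(x)$ and second moment at most $2/\pi(x)^2$. This gives both moment formulas.

Line 2 costs at most $1+2LK/m$ calls in expectation. In line 5, the $\ell$-th element is reached with probability at most $1/(\ell-1)$ for $\ell\ge2$. So each execution costs $O(L^2)$ calls in expectation, whatever happened before. The expected number of executions is $\mathbb EZ/m=K/m$. ∎

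The variance thus depends on $1/\pi(x)$, the *harmonic* mean of the sizes of the classes containing $x$. This is the quantity that a good choice of $h$ must control.

**Definition 4** (*Scheme*). An *$(m,H)$-scheme for $k$* is a random map $h$ as above such that every $\Gamma\subseteq X$ with $1\le K\le k$ satisfies

$$\frac1K\sum_{x\in\Gamma}\frac1{\pi(x)}\le H .$$

Its *cost* is $H\max(1,m/k)$.

**Lemma 8.** *Suppose that each power of two $k\le N$ has a scheme of cost at most $W$. Then $O(WL^3\varepsilon^{-2}\log(L/\delta))$ calls suffice.*

*Proof.* The sum $\sum_x\pi(x)$ is the expected number of classes that meet $\Gamma$, so it is at most $m$. The average of $1/\pi(x)$ is therefore at least $K/m$. Taking $K=k$ shows that $mH/k\ge1$.

For $0<\alpha\le1/2$, a *$(k,\alpha)$-batch* averages $\lceil512\,mH/(k\alpha^2)\rceil$ independent trials of the scheme for $k$. If $K\le k$, Lemma 7 bounds its expected number of calls by $c_0WL^2/\alpha^2$, for an absolute constant $c_0$. We stop any batch that exceeds 16 times this bound and let it return 0. Batches have two properties.

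- For every $k$, the output is nonnegative with mean at most $K$. So it exceeds $4K$ with probability at most $1/4$.
- If $K\le k\le16K$, the average of the trials has variance at most $\alpha^2Kk/256\le\alpha^2K^2/16$. By Chebyshev's and Markov's inequalities, the batch finishes and has error at most $\alpha K$ with probability at least $7/8$.

For each of the $L+1$ values of $k$, take the median of $O(\log(L/\delta))$ independent $(k,1/2)$-batches. Let $K_0$ be the largest median. With probability at least $1-\delta/2$, we have $K/2\le K_0\le4K$.

If $K_0=0$, return 0. Otherwise let $k$ be the least power of two that is at least $2K_0$, or $N$ if that is smaller. On the event above, $K\le k\le16K$. Return the median of $O(\log(1/\delta))$ independent $(k,\varepsilon)$-batches, which is correct with probability at least $1-\delta/2$. Adding the budgets gives the claim. ∎

### 4.2 Slabs for an Integer Verifier

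Two points share a random slab with probability inversely proportional to their distance, as in the hash functions of Datar et al. [2004]. Many grid points cannot all be close to one another. We combine these facts by summing inverse distances, as in Kaufman's [1968] proof of the projection theorem.

**Proof of Theorem 1(a).** By Lemma 8, it suffices to give schemes of cost $O(dL\,W_{\rm int})$. If $k\le W_{\rm int}$, use a constant map, which is a $(1,k)$-scheme of cost $k$.

Otherwise put

$$B=\lceil k^{1-1/d}\rceil,\qquad m=\max\big(k,\lceil dBM/G\rceil\big).$$

Draw $w$ uniformly from $\{0,\dots,BM-1\}^d$ and let

$$h(x)=\lfloor w\cdot x/M\rfloor\bmod m .$$

Since $0\le\lfloor w\cdot x/M\rfloor<dBM\le Gm$, we have $h(x)=c$ exactly when

$$M(c+um)\le w\cdot x\le M(c+um)+M-1\quad\text{for some }u\in\{0,\dots,G-1\}.$$

Writing $u$ in binary takes $g$ neurons. For $g=0$, the class is a slab.

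Let $x\ne y$ and $\Delta=\|x-y\|_\infty=|x_i-y_i|$. If $h(x)=h(y)$, then $w\cdot(x-y)$ lies in a window of radius $M$ around a multiple of $mM$. Fix all coordinates of $w$ except $w_i$. Then $w\cdot(x-y)$ is uniform on an arithmetic progression with $BM$ terms and step $\Delta$. This progression meets at most $B\Delta/m+3$ windows, and each window holds at most $3M/\Delta$ terms. Hence

$$\Pr[h(x)=h(y)]\le\frac3m+\frac9{B\Delta}.$$

Fix $x\in\Gamma$ and order $\Gamma$ by distance from $x$. For $\ell\ge2$, the distance $\Delta_\ell$ of the $\ell$-th point satisfies $\ell\le(2\Delta_\ell+1)^d\le(3\Delta_\ell)^d$. For $K\le k$, it follows that

$$\sum_{\ell=2}^K\frac1{\Delta_\ell}\le3\sum_{\ell=2}^K\ell^{-1/d}\le3K^{1-1/d}\ln K\le3BL .$$

By Jensen's inequality,

$$1/\pi(x)\le\mathbb EF_h(x)\le1+3K/m+27L\le31L .$$

So $h$ is an $(m,31L)$-scheme. Finally, $k>W_1$ gives

$$\frac mk\le1+\frac{2dM}{Gk^{1/d}}\le1+2dW_1 .$$

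The cost is therefore $O(dL\,W_{\rm int})$. ∎

### 4.3 Slices for a Real Verifier

A thin slab may contain few grid points and yet cross many cells, so the previous scheme fails for a real verifier. We restrict $t$ random coordinates instead and leave the others free.

For a set $S$ of coordinates and $x\in\Gamma$, let $F_S(x)=|\{y\in\Gamma:y_S=x_S\}|$. The next lemma is a version of Shearer's inequality [Chung et al., 1986] for harmonic means.

**Lemma 9.** *If $\Gamma\neq\emptyset$ and $S$ is a uniformly random set of $t$ coordinates, then*

$$\frac1K\sum_{x\in\Gamma}\Big(\mathbb E_S\frac1{F_S(x)}\Big)^{-1}\le K^{1-t/d}.$$

*Proof.* For $x\in\Gamma$, let $p_i(x)$ be the probability that a uniform element of $\Gamma$ has $i$-th coordinate $x_i$, given that it agrees with $x$ in the earlier coordinates. Then $\prod_ip_i(x)=1/K$. Put $R_S(x)=\prod_{i\notin S}p_i(x)$.

Fix $S$ and $y\in\Gamma$, and generate a point coordinate by coordinate. For $i\in S$, copy $y_i$. For $i\notin S$, sample from the conditional distribution given the current prefix. Stop if the prefix has no extension in $\Gamma$. Each $x\in\Gamma$ with $x_S=y_S$ is generated with probability $R_S(x)$, so these values sum to at most 1. Summing over $y$ gives

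$$\sum_{x\in\Gamma}F_S(x)R_S(x)\le K. \tag{1}$$

Each coordinate lies outside $S$ with probability $1-t/d$. The geometric mean of $R_S(x)$ over $S$ is therefore $K^{-(1-t/d)}$. By the inequalities between harmonic, geometric and arithmetic means,

$$\Big(\mathbb E_S\frac1{F_S(x)}\Big)^{-1}\le e^{\mathbb E_S\ln F_S(x)}=K^{1-t/d}e^{\mathbb E_S\ln(F_S(x)R_S(x))}\le K^{1-t/d}\,\mathbb E_S[F_S(x)R_S(x)].$$

Sum over $x$ and apply (1). ∎

**Proof of Theorem 2(a).** We use the auxiliary neurons to bundle several slices into one class.

*The map.* Fix $0\le t\le d$ and $0\le s\le tb$, and draw a uniform set $S$ of $t$ coordinates. Write the coordinates of $x_S$ one after another in binary, most significant bit first. Let $\beta_1,\dots,\beta_s$ be the first $s$ bits. The remaining bits of each coordinate form a vector

$$y\in Y=\mathbb Z_{M_1}\times\dots\times\mathbb Z_{M_t},$$

where each $M_i$ is a power of two, possibly 1, and $m=|Y|=M^t/2^s$. Draw $u_1,\dots,u_s$ independently and uniformly from $Y$, and set

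$$h(x)=y+\sum_{j=1}^s\beta_ju_j\in Y .$$

Consider two points that differ on $S$. If their bits $\beta$ agree, they lie in different classes. Otherwise they share a class with probability $1/m$.

If $s=0$, then $F_h=F_S$. If $m\ge K$, then $\mathbb E_uF_h(x)\le F_S(x)+K/m\le2F_S(x)$. In either case, Jensen's inequality gives $\pi(x)\ge\frac12\mathbb E_S[1/F_S(x)]$. By Lemma 9,

$$h\text{ is an }(m,\,2k^{1-t/d})\text{-scheme for }k\text{ whenever }s=0\text{ or }m\ge k. \tag{2}$$

*The precondition.* Represent elements of $\mathbb Z_{M_i}$ by $0,\dots,M_i-1$. The equation $h(x)=c$ says that, for each $i$,

$$y_i=c_i-\sum_j\beta_ju_{j,i}+M_i\kappa_i,\qquad0\le y_i\le M_i-1,$$

for a carry $\kappa_i\in\{0,\dots,s\}$. We use binary variables for the $\beta_j$ and for the digits of the carries. This takes at most $s+d\lceil\log_2(L+1)\rceil$ neurons, and none if $s=0$. The vector $y$ is then automatically integral, and $x_S$ is a linear function of $\beta$ and $y$.

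To intersect the class with a box $\prod_i[l_i,l_i']$ with corners in $X$, add the following constraints on the real input $\xi$:

- for $i\in S$, require $l_i\le x_i\le l_i'$ and $x_i\le\xi_i\le x_i+1$;
- for $i\notin S$, require $l_i\le\xi_i\le l_i'+1$.

The resulting precondition is exactly the union of the cells of the points in the intersection. So one call decides whether the intersection meets $\Gamma$. For $s=0$, the precondition is a box.

*The parameters.* Let $G'=2^{\max(0,\ g-d\lceil\log_2(L+1)\rceil)}$. Any $s$ with $2^s\le G'$ respects the neuron budget, and $G/G'\le\min\{G,(2L)^d\}$.

Given $k$ and $t$, take $s=0$ if $M^t\le k$. Otherwise choose $s$ so that $m=\max(k,M^t/G')$. By (2), we obtain a scheme of cost $2\omega_t$, where

$$\omega_t=\max\big(k,M^t/G'\big)\,k^{-t/d}.$$

If $M^d/G'\le k$, then $\omega_d=1$. Otherwise let $a$ be the least integer with $M^a/G'>k$, so that $1\le a\le d$. Then $\omega_{a-1}=k^{(d+1-a)/d}$ and $\omega_a=(M^a/G')k^{-a/d}$. Hence

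$$\min(\omega_{a-1},\omega_a)\le\omega_{a-1}^{\frac a{d+1}}\,\omega_a^{\frac{d+1-a}{d+1}}=\Big(\frac{M^a}{G'}\Big)^{\frac{d+1-a}{d+1}}\le\frac G{G'}\,W_{\rm real}.$$

Use the best $t$ for each $k$ and apply Lemma 8. ∎

For $g=0$ the classes are boxes of grid points, so the same algorithm works with an integer verifier. This completes the proof of Theorem 2(c).

## 5 Discussion

We have determined how many calls it takes to turn a verifier into an approximate counter. With box preconditions, the setting of Marzari et al., no splitting heuristic can guarantee a tight count with polynomially many calls. The optimal method nevertheless needs only about the fourth root of the size of the input space.

With linear preconditions, the answer depends on what the verifier ranges over. An integer verifier can isolate scattered points with a thin slab. A real verifier also sees the space between those points, and regains the same power only through added neurons. Discretization is thus a computational resource.

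The results have three limits. They count calls, and the time of a call may vary with its precondition. They treat the network as a black box, so they do not restrict methods that read its weights or constrain its hidden neurons. Finally, the two sides of Theorem 2 match up to logarithmic factors only in fixed dimension. For growing $d$ they differ by $2^{O(d)}\mathrm{poly}(L)$ when $g=0$, so the exponential separation is proved only for $M$ above an absolute constant. Finding the exact base of the exponential for real verifiers at small resolutions remains open.

## Appendix: The Decoy Networks

We prove Lemma 4 by defining a collection $\mathcal T$ of tiles, choosing decoys among them, and building a network whose unsafe inputs are those in the decoys.

**Tiles.** In the integer case the tiles are the points of $X$, and we put $\tau=r^d/5$.

In the real case we use $d+1$ shifted grids, a classical covering device [Ostrand, 1965]. Let $\sigma_j=j/(d+1)$ for $j=0,\dots,d$. For $y\in\{0,\dots,M\}^d$, the tile $(j,y)$ is

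$$\{\xi:\ 2\eta\le\xi_i+\sigma_j-y_i\le1-2\eta\ \text{ for all }i\}.$$

The shifts are $4\eta$ apart modulo 1. So for each coordinate $i$, at most one $j$ has $\operatorname{dist}(\xi_i+\sigma_j,\mathbb Z)<2\eta$. Some $j$ is therefore suitable for all $d$ coordinates, and the tiles cover $[0,M]^d$. A tile has side less than 1, so it meets at most $2^d$ cells. We put $\tau=r^d/(5\cdot2^d)$.

In both cases, making at most $\tau$ tiles unsafe gives a count of at most $r^d/5$.

**Decoys.** Put $U=8(q+2)|\mathcal T|/\tau$. In the integer case $U=V$. In the real case $|\mathcal T|=(d+1)(M+1)^d$, so $U\le(d+1)3^dV$. Choose the integer $\mu$ with $U/4<2^\mu\le U/2$.

Name each tile by the binary digits of its index, a string of $O(L)$ bits. Take a uniformly random affine map from these strings to $\mathbb F_2^\mu$, and select the tiles mapped to zero. Tiles are selected pairwise independently, each with probability $2^{-\mu}$. By Chebyshev's inequality, a fixed set of at least $U$ tiles is missed with probability at most $1/2$.

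Let $D$ be the union of $q+2$ independent selections. With probability at least $3/4$, every precondition of the family that meets at least $U$ tiles meets a tile of $D$. Also $\mathbb E|D|\le4(q+2)|\mathcal T|/U=\tau/2$, so $|D|\le\tau$ with probability at least $1/2$. Fix a $D$ with both properties.

A precondition of the family that meets no decoy meets fewer than $U$ tiles. Since the tiles cover the inputs that the verifier considers, this gives both bullets of Lemma 4. Membership in $D$ is decided by a Boolean circuit of size $\mathrm{poly}(L,q)$.

**The network.** We treat the real case first. For $u\in[0,2M]$, apply the folds $u\mapsto|u-2^\ell|$ for $\ell=b,\dots,0$, followed by $u\mapsto\frac12-|u-\frac12|$. This computes $\operatorname{dist}(u,\mathbb Z)$ with $O(b)$ neurons. Hence

$$\varphi_j(\xi)=\min_i\operatorname{dist}(\xi_i+\sigma_j,\mathbb Z)-2\eta$$

has a network of size $\mathrm{poly}(L)$. It is nonnegative exactly on the tiles of the $j$-th grid.

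If $\operatorname{dist}(u,\mathbb Z)\ge\eta$, then

$$\big(\mathrm{ReLU}(u-2^\ell)-\mathrm{ReLU}(u-2^\ell-\eta)\big)/\eta$$

is the indicator of $u\ge2^\ell$. Subtracting $2^\ell$ times this indicator, for $\ell=b,\dots,0$, extracts the binary digits of $\lfloor u\rfloor$. On bits, AND is $\mathrm{ReLU}(u+v-1)$ and NOT is $1-u$.

We thus obtain a network $\chi_j$ of size $\mathrm{poly}(L,q)$ with the following property. Whenever $\varphi_j(\xi)\ge-\eta$, the value $\chi_j(\xi)$ is the indicator that the tile $\big(j,(\lfloor\xi_i+\sigma_j\rfloor)_i\big)$ belongs to $D$. Define

$$\mathcal N_0=\max_j\ \max\big(-\eta,\ \min(\varphi_j,\ 2\chi_j-1)\big).$$

On a unit cell of the $j$-th shifted grid, the $j$-th term equals $\max(-\eta,\varphi_j)$ if the tile of that cell is a decoy, and $-\eta$ otherwise. On cell boundaries it equals $-\eta$ in both cases. Hence $\mathcal N_0$ is 1-Lipschitz in $\ell_\infty$, is at least $-\eta$, and is nonnegative exactly on the decoys.

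In the integer case, use the same construction with the single shift $1/2$. A point $x\in X$ is then unsafe exactly when $x\in D$. ∎
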